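# THE EXACT COST OF UNKNOWN COORDINATES UNDER POINTWISE AND UNIFORM LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of distinguishable frames does not by itself determine what they cost. We find the exact asymptotic minimax risk, at a point and in the uniform norm, for a regression function that lies in an anisotropic Besov ball in an unknown orthonormal frame. Let $\lambda_1\ge\dots\ge\lambda_d$ be the inverse smoothnesses, with sum $\nu<2$. Put $\mathfrak A=\sum_{i<j}(\lambda_i-\lambda_j)$ and $\mathfrak D=\sum_i|\lambda_i-\operatorname{median}\lambda|$. Let $\omega$ be the modulus of continuity of point evaluation on the ball, and let $\delta_n(h)$ be $\sqrt{h\log n}$ times the noise level. We first prove the conjecture that $\mathfrak A$ is the slope of the representation entropy for every profile. For an anisotropic profile, the pointwise risk is then $(1+o(1))\,\omega(\delta_n(\mathfrak A))$. The uniform risk is asymptotic to $\frac12\omega(\delta_n(\nu))$ when the frame is known, and to $\max\{\frac12\omega(\delta_n(\mathfrak A+\nu)),\ \omega(\delta_n(\mathfrak A+\mathfrak D))\}$ when it is not. The second term comes from differently oriented bumps of opposite sign that cross each other. It produces a phase transition in the profile, beyond which unknown coordinates cost more than their entropy suggests.

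## 1 INTRODUCTION

A function of several variables may have a different smoothness along each axis of a frame that the statistician does not know. Anonymous (2026), called *the source paper* below, measures this uncertainty by a representation entropy, the log number of frames that can be told apart at resolution $r$. It computes this entropy for two-block profiles and conjectures its growth in general. Its risk bounds concern a separate class of ridge functions. No risk is computed on the anisotropic class $\mathcal F_{\boldsymbol\beta}$ itself, whose $L_2$ entropy is infinite even for a single frame.

We ask whether the representation entropy appears in the risk of estimating $f\in\mathcal F_{\boldsymbol\beta}$, and whether anything else about the frame space does. Pointwise and uniform loss give exact answers in terms of three numbers:

$$\nu=\sum_i\lambda_i,\qquad \mathfrak A=\sum_{i<j}(\lambda_i-\lambda_j),\qquad \mathfrak D=\sum_{i\le d/2}(\lambda_i-\lambda_{d+1-i}). \tag{1}$$

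At resolution $r$, a bump occupies an ellipsoidal cell with semi-axes $r^{\lambda_i}$. Such a cell has about $r^{-\nu}$ positions and $r^{-\mathfrak A}$ orientations. It is crossed by about $r^{-\mathfrak D}$ cells of each typical orientation.

**Does the representation entropy enter a risk?** At a point it determines the risk, including the constant (Theorem 2(a)). This holds uniformly as the profile approaches isotropy, so the visibility transition of the source paper is also a statistical one. The known-frame rate survives exactly when $\mathfrak A\log n$ stays bounded.

**Is the entropy the whole cost?** Under uniform loss it is not. Theorem 2(c) states that

$$\boxed{R_n\ \sim\ \max\Big\{\tfrac12\,\omega\big(\delta_n(\mathfrak A+\nu)\big),\ \ \omega\big(\delta_n(\mathfrak A+\mathfrak D)\big)\Big\}.} \tag{2}$$

The first term is half the height of the tallest bump that can hide among all positions and orientations. Only half is lost because the estimator can hedge, drawing every plausible bump at half its height. Hedging fails where a plausible positive bump crosses a plausible negative one. The second term is the full height at which such crossings become unavoidable.

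The difference can be large. Take the Sobolev ball with profile $(3/2,3)$ in the plane. Adding the entropy of orientations to that of positions suggests that an unknown frame multiplies the required sample size by $4/3$. The true factor is $32/3$ (Corollary 1).

## 2 Setup: oriented classes and the modulus of continuity

Let $\lambda_i=1/\beta_i$ be in decreasing order, let $\Lambda=\operatorname{diag}(\lambda_i)$, and let $B$ be the unit ball of $\mathbb R^d$. We identify a Fourier multiplier with its operator.

**Oriented classes.** For $Q\in O(d)$ put $E_j^Q=Q2^{j\Lambda}B$. Fix a smooth radial $\varphi$ with $\mathbf 1_B\le\varphi\le\mathbf 1_{2B}$. Set $\Phi_j^Q(\xi)=\varphi(2^{-j\Lambda}Q^\top\xi)$, $P_0^Q=\Phi_0^Q$ and $P_j^Q=\Phi_j^Q-\Phi_{j-1}^Q$. The norm of the source paper is

$$\|f\|_Q=\big\|(2^j\|P_j^Qf\|_2)_{j\ge0}\big\|_{\ell^q},\qquad 1\le q\le\infty. \tag{3}$$

We also allow its Sobolev version, for which the constants have closed forms. With $\langle\xi\rangle_Q=2^t$ for $\xi\in\partial E_t^Q$, $t\in\mathbb R$, it is

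$$\|f\|_Q^2=(2\pi)^{-d}\int(1+\langle\xi\rangle_Q^2)\,|\widehat f(\xi)|^2\,d\xi. \tag{4}$$

In either case $\mathcal K_Q$ is the unit ball of real functions, and $\mathcal F_{\boldsymbol\beta}=\bigcup_Q\mathcal K_Q$. For $\nu<2$ these functions are continuous, and we define

$$\omega(\delta)=\sup\{f(0):\ f\in\mathcal K_I,\ \|f\|_2\le\delta\}.$$

As $\delta\to0$, $\omega(\delta)\asymp\delta^{1-\nu/2}$ (Lemma 2).

**Representation entropy.** Following the source paper, let

$$\rho_{\boldsymbol\beta,r}(Q,Q')=\sup_{0\le t\le\log(1/r)}\log\operatorname{cond}\big(e^{-t\Lambda}Q^\top Q'e^{t\Lambda}\big),$$

where $\operatorname{cond}$ is the condition number. This is a left-invariant pseudometric on $O(d)$. Its log covering number at radius $c$ is $\mathsf E_{\boldsymbol\beta}(r;c)$.

## 3 Counting frames and crossings

The first result proves Conjecture 1 of the source paper, with a remainder that does not depend on the profile.

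**Theorem 1 (representation entropy).** *For all $\boldsymbol\beta\in(0,\infty)^d$, $r\in(0,1)$ and $c>0$,*

$$\big|\mathsf E_{\boldsymbol\beta}(r;c)-\mathfrak A\log(1/r)\big|\le C(d,c).$$

The metric records only the extreme singular values of the change of basis. Crossings depend on the others as well. Put $G_Q=Qr^\Lambda$, and call $x+G_QB$ a *$Q$-cell*. Let $\mathrm m(W)$ be the upper right minor of order $\lfloor d/2\rfloor$ of a matrix $W$. It is nonzero for Haar-almost every $W\in O(d)$.

**Proposition 1 (crossing number).** *Every $Q$-cell is covered by at most $C_dr^{-\mathfrak D}$ $Q'$-cells. A single $Q'$-cell contains at most a fraction $C_dr^{\mathfrak D}/|\mathrm m(Q'^\top Q)|$ of its volume.*

Both proofs are in Appendix A. Always $\mathfrak D\le\min\{\mathfrak A,\nu\}$. A two-block profile with rough dimension $k$ and contrast $\Delta$ has $\mathfrak A=k(d-k)\Delta$ and $\mathfrak D=\min\{k,d-k\}\Delta$.

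## 4 Exact minimax risk

We use the observation model of the source paper: $Y_i=f(X_i)+\xi_i$ for $i\le n$, with independent $X_i\sim N(0,I_d)$ and $\xi_i\sim N(0,\sigma^2)$. Let $S$ be a point or a *domain*, meaning the closure of a bounded nonempty open set. Write $\gamma$ for the design density and $\gamma_S=\min_S\gamma$, and put

$$R_n(\mathcal G,S)=\inf_{\widehat f}\sup_{f\in\mathcal G}\mathbb E\sup_{x\in S}|\widehat f(x)-f(x)|,\qquad \delta_n(h)=\sigma\sqrt{\frac{h\log n}{n\gamma_S}}.$$

**Theorem 2 (exact risk).** *Fix $d$, $\sigma$, $S$ and one of the norms (3), (4). Let $\boldsymbol\beta=\boldsymbol\beta_n$ stay in a compact subset of $\{\boldsymbol\beta\in(0,\infty)^d:\nu<2\}$.*

*(a) If $S$ is a point, then*

$$R_n(\mathcal F_{\boldsymbol\beta},S)\asymp\Big(\frac{1+\mathsf E_{\boldsymbol\beta}(n^{-1/2};1)}{n}\Big)^{(2-\nu)/4},\qquad R_n(\mathcal K_I,S)\asymp n^{-(2-\nu)/4}.$$

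*If moreover $\mathfrak A\log n\to\infty$, then $R_n(\mathcal F_{\boldsymbol\beta},S)\sim\omega(\delta_n(\mathfrak A))$.*

*(b) If $S$ is a domain, then $R_n(\mathcal K_I,S)\sim\frac12\omega(\delta_n(\nu))$.*

*(c) If $S$ is a domain, then*

$$R_n(\mathcal F_{\boldsymbol\beta},S)\sim\max\Big\{\tfrac12\omega\big(\delta_n(\mathfrak A+\nu)\big),\ \omega\big(\delta_n(\mathfrak A+\mathfrak D)\big)\Big\}.$$

**Upper bound: few active cells.** At the critical frequency, a function in $\mathcal K_Q$ is appreciable on only a bounded number of cells. The noise therefore has three sizes. It reaches $\delta_n(\mathfrak A+\nu)$ over all cells and $\delta_n(\mathfrak A+\mathfrak D)$ over cells that cross an active one. It is negligible on the active cells themselves. We retain the functions whose residuals respect all three sizes and report the midpoint of their values (Appendix D).

**Lower bound: a crossing pair.** We plant a positive and a negative bump with independent frames, so that they cross at a random point. Given either bump, the other is undetectable. The data thus look like a sample from each bump alone, although the two differ by twice their height at the crossing (Appendix E).

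Both terms in (c) are needed. The first is the larger for nearly isotropic profiles. The second is the larger whenever $\mathfrak A+\nu\le4(\mathfrak A+\mathfrak D)$, because $\omega(2\delta)\le2\omega(\delta)$. For the Sobolev norm the boundary is explicit.

**Corollary 1 (cost in observations).** *Fix $\boldsymbol\beta$ with $\theta=\nu/2<1$, and use the norm (4). Then $\omega(\delta)\sim c_{\boldsymbol\beta}\delta^{1-\theta}$, where*

$$c_{\boldsymbol\beta}^2=\frac{|B|}{(2\pi)^d}\,\frac{\pi\theta}{\sin\pi\theta}\,\theta^{-\theta}(1-\theta)^{\theta-1}.$$

*On every domain, $R_{\lceil\chi n\rceil}(\mathcal F_{\boldsymbol\beta},S)\sim R_n(\mathcal K_I,S)$, where*

$$\chi=\frac1\nu\max\big\{\mathfrak A+\nu,\ \ 16^{1/(2-\nu)}(\mathfrak A+\mathfrak D)\big\}.$$

## 5 Related work and discussion

**Unknown orientations: the closest prior work.** Lepski & Serdyukova (2014) show that an unknown index costs a logarithm at a point. Serdyukova (2026) proves a logarithmic lower bound for anisotropic Hölder classes in an unknown frame. Goldenshluger & Lepski (2008, 2009) give oracle inequalities for families of rotated kernels in white noise. Our comparison of two frames through a product of their multipliers is their idea. Cai & Low (2004) bound the risk of a linear functional over a union of $N$ convex sets by a modulus at $\sqrt{\log N}$ times the noise level. These results concern rates, and rates cannot distinguish $\nu$, $\mathfrak A$ and $\mathfrak D$, which all multiply $\log n$.

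**Exact constants.** For Hölder balls in known coordinates, the uniform constant is due to Korostelev (1993), Donoho (1994) and, in the anisotropic case, Bertin (2004). Donoho expresses it through the modulus of continuity, as we do. Tsybakov (1998) and Klemelä & Tsybakov (2001) obtain exact constants for adaptation to unknown smoothness on Sobolev-type classes. The computation of $c_{\boldsymbol\beta}$ follows Taikov (1968). To our knowledge, no exact constant was known for an unknown frame at finite smoothness, and the crossing term has not appeared before.

**Geometry and detection.** The proof of Theorem 1 is a volume estimate of the kind used for Bowen balls in homogeneous dynamics. Its weights are those of the tangent identity in the source paper. Counting oriented objects to find a detection threshold appears in Arias-Castro et al. (2005). The truncated second moment method of Appendix E is standard (Ingster & Suslina, 2003).

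**Limitations.** The dimension is fixed. The estimator uses $\boldsymbol\beta$ and $\sigma$, and we make no claim about its running time. The bound on active cells relies on the $L_2$ form of the norm and is false for Hölder balls, which Theorem 2 does not cover.

**Perspective.** The representation entropy counts frames and ignores how their cells meet. That count is all that matters at one point. Over a domain, the intersections of the cells can determine the risk.

## APPENDIX ROADMAP

Appendix A proves the geometric results. Appendix B reduces Theorem 2 to one scale, and Appendix C controls the noise. Appendices D and E prove the upper and lower bounds. Appendix F treats bounded entropy and Corollary 1.

## A FRAMES AND CROSSINGS (THEOREM 1, PROPOSITION 1)

Let $\mu$ be Haar probability measure on $O(d)$, and let $\mathcal B_s=\{W:\operatorname{cond}(r^\Lambda Wr^{-\Lambda})\le s\}$.

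**Lemma 1 (volume).** *For $c>0$ and $s\ge1$,*

$$\mu\{W:\rho_{\boldsymbol\beta,r}(I,W)\le c\}\ge c'(d,c)\,r^{\mathfrak A},\qquad \mu(\mathcal B_s)\le C_d\,s^{d^2}r^{\mathfrak A}.$$

*Proof.* Let $X$ be antisymmetric with $|X_{ij}|\le\epsilon r^{|\lambda_i-\lambda_j|}$. For $0\le t\le\log(1/r)$ the entries of $e^{-t\Lambda}Xe^{t\Lambda}$ are at most $\epsilon$ in absolute value. Hence $\rho_{\boldsymbol\beta,r}(I,e^X)\le2d\epsilon$. For small $\epsilon=\epsilon(d,c)$, the exponential map is injective on this box and its Jacobian is bounded below. This gives the first inequality.

For the second, the entries below the diagonal form a chart on a fixed neighborhood $\mathcal U$ of $I$, in which $\mu$ has bounded density. A matrix of determinant $\pm1$ has norm at most its condition number. So $W\in\mathcal B_s$ implies $|W_{ij}|\le sr^{\lambda_j-\lambda_i}$ for $i>j$, and

$$\mu(\mathcal B_s\cap\mathcal U)\le C_ds^{d(d-1)/2}r^{\mathfrak A}.$$

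Cover $O(d)$ by finitely many sets $\mathcal U_l$ with $\mathcal U_l^{-1}\mathcal U_l\subset\mathcal U$. If $W_0\in\mathcal B_s\cap\mathcal U_l$, then $W_0^{-1}(\mathcal B_s\cap\mathcal U_l)\subset\mathcal B_{s^2}\cap\mathcal U$. Use the invariance of $\mu$ and sum over $l$. □

*Proof of Theorem 1.* By invariance, the covering number at radius $c$ lies between the reciprocals of the measures of balls of radii $c$ and $c/2$. The ball of radius $c$ about $I$ is contained in $\mathcal B_{e^c}$. Apply Lemma 1. □

*Proof of Proposition 1.* Let $W=G_{Q'}^{-1}G_Q=r^{-\Lambda}Q'^\top Qr^\Lambda$ have singular values $s_1\ge\dots\ge s_d$. Taking exterior powers gives, for every $l$,

$$s_1\cdots s_l\le r^{-\sum_{i\le l}(\lambda_i-\lambda_{d+1-i})}\le r^{-\mathfrak D}.$$

So $WB$ is covered by $C_d\prod_i\max(1,s_i)\le C_dr^{-\mathfrak D}$ unit balls.

For $l=\lfloor d/2\rfloor$ we have $s_1\cdots s_l\ge|\mathrm m(W)|=r^{-\mathfrak D}|\mathrm m(Q'^\top Q)|$. Every set $\{z\in B:|Wz-z_0|\le1\}$ has volume at most $C_d/(s_1\cdots s_l)$. □

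## B REDUCTION TO ONE SCALE

**Conventions.** In parts (a), (b) and (c) of Theorem 2 take, respectively,

$$(h_1,h_2)=(\mathfrak A,\mathfrak A),\qquad(0,\nu),\qquad(\mathfrak A+\mathfrak D,\ \mathfrak A+\nu).$$

Put $H_i=\frac12h_i\log n$, $H=H_2$ and $\delta_i=\delta_n(h_i)$. Until Appendix F we assume $H\to\infty$. All three exact statements then read $R_n\sim\max\{\omega(\delta_1),\omega(\delta_2)/2\}$.

Choose $r=2^{-J}$, with $J$ an integer, such that $1\le\delta_2/r<2$. Put $\psi=r^{1-\nu/2}$. Then

$$h_i\log(1/r)=H_i+o(H),\qquad n\gamma_S\delta_i^2=2\sigma^2H_i. \tag{5}$$

It suffices to argue along subsequences on which $\boldsymbol\beta_n$ converges and $\delta_i/r\to\kappa_i$. Constants $C$ depend only on the data of the theorem. Terms $O(\cdot)$ may also depend on auxiliary parameters that do not vary with $n$.

**Tails.** For $f\in\mathcal K_Q$ we have $\|P_i^Qf\|_2\le C2^{-i}$. The symbol $P_i^Q$ is supported in $2E_i^Q$. This set has volume $C2^{i\nu}$ and lies in $\frac12E_j^Q$ when $i\le j-2/\lambda_d$. Summing over the other $i$ gives

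$$\|\widehat f\|_{L_2(\mathbb R^d\setminus\frac12E_j^Q)}\le C2^{-j},\qquad \|\widehat f\|_{L_1(\mathbb R^d\setminus\frac12E_j^Q)}\le C2^{-j(1-\nu/2)}. \tag{6}$$

Also, $P_i^Qf$ is bounded by $C2^{-i(1-\nu/2)}$, and its gradient by $C2^{i\lambda_1}$ times this. So $\mathcal F_{\boldsymbol\beta}$ is uniformly bounded and uniformly Hölder with some positive exponent.

**Rescaling.** Define the unitary map

$$(U_{x,Q}u)(y)=r^{-\nu/2}u\big(G_Q^{-1}(y-x)\big).$$

The function $rU_{x,Q}u$ has $L_2$ norm $r\|u\|_2$ and takes the value $\psi u(0)$ at $x$.

Let $\|\cdot\|_\bullet$ be the homogeneous version of $\|\cdot\|_I$ for the limiting profile. In (3) it uses the blocks $\Phi_j-\Phi_{j-1}$ for all $j\in\mathbb Z$, and in (4) it omits the term $1$. It is equivalent to the $L_2$ norm on functions with spectrum in a compact annulus $\Omega\not\ni0$.

For each such $\Omega$ and every sufficiently large integer $M'$ the following holds. If $u$ has spectrum in $\Omega$ and $\rho_{\boldsymbol\beta,2^{-M'}r}(Q,Q_*)\le\epsilon\le\log2$, then

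$$\big|\,\|rU_{x,Q}u\|_{Q_*}-\|u\|_\bullet\big|\le(C_\Omega\epsilon+o(1))\|u\|_2. \tag{7}$$

Indeed, for $0\le j\le J+M'$ the ellipsoids $E_j^Q$ and $E_j^{Q_*}$ agree up to a factor $e^\epsilon$. In (3), only boundedly many blocks contribute, and their symbols for the two frames differ by at most $C\epsilon$. In (4), the two weights differ by a factor $e^{C\epsilon}$ at most. For $Q_*=Q$, the claim follows from a change of variables and the convergence of $\boldsymbol\beta_n$.

Let $\dot\omega(\kappa)$ be the supremum of $u(0)$ over real $u$ with spectrum in some compact annulus, $\|u\|_\bullet\le1$ and $\|u\|_2\le\kappa$.

**Lemma 2 (limiting modulus).** *The function $\dot\omega$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$.*

*(i) If $\delta/r\to\kappa$, then $\omega(\delta)/\psi\to\dot\omega(\kappa)$.*

*(ii) Given $\Omega$, $\kappa\ge0$ and $\eta>0$, there is a real Schwartz function $k$ with $\|k\|_2=1$ and the following property. If $u$ is real with spectrum in $\Omega$, $\|u\|_\bullet\le1$ and $|\langle u,k\rangle|\le\kappa$, then $|u(0)|\le\dot\omega(\kappa)+\eta$.*

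*Proof.* The function $\dot\omega$ is concave and nondecreasing, and clearly positive for $\kappa>0$. It is at most $C\sum_{j\in\mathbb Z}2^{j\nu/2}\min(\kappa,2^{-j})\le C\kappa^{1-\nu/2}$, with the limiting $\nu$. This gives continuity.

(i) The lower limit follows from (7) with $Q_*=Q$. For the upper limit, let $f\in\mathcal K_I$ with $\|f\|_2\le\delta$, and apply the multiplier $(1-\Phi^I_{J-M})\Phi^I_{J+M}$. It takes values in $[0,1]$, so it increases neither norm. By Cauchy–Schwarz and (6), it changes $f(0)$ by at most a constant times $(2^{-M\nu/2}+2^{-M(1-\nu/2)})\psi$. Apply (7), let $n\to\infty$, and then let $M\to\infty$.

(ii) Consider the real $u$ with spectrum in $\Omega$, $\|u\|_\bullet\le1$ and $u(0)\ge\dot\omega(\kappa)+\eta$. They form a closed, bounded, convex subset of $L_2$. If it is empty, any $k$ works. Otherwise its element $u_*$ of least norm has $\|u_*\|_2>\kappa$, and $\langle u,u_*/\|u_*\|_2\rangle\ge\|u_*\|_2$ on the set. A sufficiently close Schwartz unit vector $k$ still has $\langle u,k\rangle>\kappa$ there. Apply this to $\pm u$. □

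It remains to show that $R_n/\psi\to\max\{\dot\omega(\kappa_1),\dot\omega(\kappa_2)/2\}$.

## C LINEAR STATISTICS

Let $S^+=S+B/\log n$. From the first $n_0=\lfloor n/\log n\rfloor$ observations form a regressogram $\tilde f$ on cubes of side $1/\log n$, clipped to the common bound of $\mathcal F_{\boldsymbol\beta}$. Then $\sup_{S^+}|\tilde f-f|\to0$ in probability, uniformly in $f$. Put

$$T(K)=\int_{S^+}K\tilde f+\frac1{n-n_0}\sum_{i>n_0}\frac{K\mathbf 1_{S^+}}{\gamma}(X_i)\,\big(Y_i-\tilde f(X_i)\big),$$

$$(K,f)=\langle K,f\rangle/r,\qquad Z_f(K)=T(K)/r-(K,f).$$

Call a real $K\in L_2$ a *test function* if its spectrum has volume $O(r^{-\nu})$ and $\int_{\mathbb R^d\setminus S^+}|K|=O(1/n)$.

**Lemma 3 (noise).** *Consider a deterministic family of at most $e^{C_0H}$ test functions, each of norm at most $\varsigma=O(1)$. Suppose that it splits into at most $e^{H'+o(H)}$ groups of $L_2$-diameter at most $\eta_1$. Then, uniformly in the true $f$,*

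$$\max_K|Z_f(K)|\le\kappa_2\varsigma\sqrt{H'/H}+2\eta_1\sqrt{C_0}+o_P(1).$$

*The left side has bounded second moment.*

*Proof.* Given $\tilde f$, the mean of $Z_f(K)$ is $O(1/(nr))=o(1)$. When $\tilde f$ is within $o(1)$ of $f$ on $S^+$, each summand of $T(K)$ has second moment at most $(1+o(1))\sigma^2\|K\|_2^2/\gamma_S$. It satisfies Bernstein's moment condition with scale $C\|K\|_\infty=O(r^{-\nu/2})\|K\|_2$. Since $\delta_2r^{-\nu/2}\to0$, Bernstein's inequality and (5) give, conditionally on $\tilde f$,

$$\mathbb P\Big(|Z_f(K)-\mathbb EZ_f(K)|>t\,\frac{\delta_2}{r}\|K\|_2\Big)\le2\exp\Big(-\frac{Ht^2}{1+o(1)(1+t)}\Big).$$

Take a union bound over one representative of each group. Take a second over the differences between members and their representatives. This gives the first claim, since $\kappa_2\le2$.

For arbitrary bounded $\tilde f$, the same tail bound holds with $H/C$ in the exponent. A union bound and integration give the second claim. □

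## D UPPER BOUND (THEOREM 2)

**Step 1 (discretization).** If $S$ is a point, let $S'=S$. Otherwise let $S'\subset S$ be a net of polynomial size, so fine that moving to the nearest net point changes every $f\in\mathcal F_{\boldsymbol\beta}$ by $o(\psi)$. It suffices to estimate $f$ on $S'$.

Fix $\eta\in(0,1)$. We shall use a set $\mathcal N$ of $O(r^{-\mathfrak A})$ frames. For large $n$ the number of triples $\tau=(x,Q,Q')\in S'\times\mathcal N^2$ is then at most $e^{C_0H}$, where $C_0$ does not depend on the auxiliary parameters. Put $\eta_1=\eta/(8\sqrt{C_0})$.

For a pair $(Q,Q')$ and an integer $M$, write

$$a=\Phi^Q_{J-M},\quad A=\Phi^Q_{J+M},\quad a'=\Phi^{Q'}_{J-M},\quad A'=\Phi^{Q'}_{J+M},\quad b=(1-a)(1-a').$$

Let $\Omega$ be an annulus containing $2E_M^I\setminus E_{-M}^I$ for all our profiles, and take $M'\ge M$ as in (7). Let $\mathcal N$ be a maximal $\epsilon$-separated set for $\rho_{\boldsymbol\beta,2^{-M'}r}$, with $\epsilon\le\log 2$. Its size is $O(r^{-\mathfrak A})$ by Lemma 1.

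A *candidate* is a pair $(f,Q)$ with $Q\in\mathcal N$ and $f\in\mathcal K_{Q_*}$ for some $Q_*$ within $\epsilon$ of $Q$. In part (b), take $\mathcal N=\{I\}$ and $Q_*=I$. For a candidate, the bounds (6) hold outside $E_j^Q$ for $j=J\pm M$, because $\frac12E_j^{Q_*}\subset E_j^Q$.

For a multiplier $p$, define $[p]_x$ by $([p]_x,f)=(pf)(x)/\psi$. Its norm is $C r^{\nu/2}\|p\|_2$. Put

$$L_\tau=[1-b]_x,\qquad D_\tau=[1-(1-A)(1-A')]_x.$$

Then $\|L_\tau\|_2\le C2^{-M\nu/2}$. Choose $M$ so large that, for all candidates $(f,Q)$ and all multipliers $|p|\le1$,

$$\|L_\tau\|_2\le\eta_1,\qquad\|(1-A)f\|_2\le\eta r/2,\qquad\|p(1-A)f\|_\infty\le\eta\psi/2. \tag{8}$$

Take $k_i$ from Lemma 2(ii) with $\kappa=\kappa_i+3\eta$, and put

$$K^i_\tau=bA\,U_{x,Q}k_i,\qquad m_i=(1+\eta)\big(\dot\omega(\kappa_i+3\eta)+\eta\big).$$

Note that $\|K_\tau^i\|_2\le1$. For a candidate $(f,Q)$, write $bAf=rU_{x,Q}u$. Then $u$ has spectrum in $\Omega$, $\|u\|_2\le C2^M$, and $\langle u,k_i\rangle=(K_\tau^i,f)$. Since $\|bAf\|_{Q_*}\le1$, (7) lets us choose $\epsilon$ so that $\|u\|_\bullet\le1+\eta$ for large $n$. Therefore

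$$|(K^i_\tau,f)|\le\kappa_i+3\eta\quad\Longrightarrow\quad|bAf(x)|\le m_i\psi. \tag{9}$$

The functions $L_\tau$, $D_\tau$ and $K_\tau^i$ are test functions. Each is a finite sum of convolutions of Schwartz functions concentrated at scale $O(r^{\lambda_d})$, centered at $x$.

**Step 2 (near and far frames).** Call $Q$ and $Q'$ *near* if $Q^\top Q'\in\mathcal B_s$, and *far* otherwise. By Lemma 1 and a volume comparison, each $Q$ has $O(1)$ near frames in $\mathcal N$.

For a far pair, the change of basis between $E_J^Q$ and $E_J^{Q'}$ has a singular value below $s^{-1/d}$. Hence

$$|2E^Q_{J+M}\cap2E^{Q'}_{J+M}|\le C_Ms^{-1/d}r^{-\nu}.$$

Write $\bar\tau=(x,Q',Q)$. We choose $s$ so large that, for far pairs and all candidates $(f,Q)$,

$$\|bAf-(1-a)Af\|_\infty\le\frac{\eta\psi}2,\qquad \|K^i_\tau-(1-a)AU_{x,Q}k_i\|_2\le\frac{\eta_1}4,\qquad |(K^i_{\bar\tau},f)|\le\eta. \tag{10}$$

This is possible for the following reasons. The first two differences have spectrum in the above intersection. The transform of $U_{x,Q}k_i$ is bounded by $r^{\nu/2}\|\widehat{k_i}\|_\infty$, and $\|(1-a)f\|_2\le C2^Mr$. So Cauchy–Schwarz and Plancherel give the first two bounds. For the third, split $f=Af+(1-A)f$. The first part involves only frequencies in the intersection and is handled in the same way. The second contributes at most $\eta/2$ by (8).

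**Step 3 (active points).** Call $x$ *inactive* for the candidate $(f,Q)$ if, for every $Q'\in\mathcal N$,

$$|bAf(x)|\le\eta\psi\qquad\text{and}\qquad|(K^2_{\bar\tau},f)|\le\eta. \tag{11}$$

Otherwise call it *active*. We claim that the active points are covered by $O(1)$ $Q$-cells.

By (10), an active point satisfies $|pf(x)|>\eta\psi/2$ for one of $O(1)$ multipliers $p$. These are $(1-a)A$ and, for each near $Q'$, the multipliers $bA$ and $bA'\,\overline{\widehat{k_2}(G_{Q'}^\top\,\cdot)}$. Each is $O(1)$, vanishes on $E^Q_{J-M}$, and is supported in $O(1)E_J^Q$.

Thus $pf=rU_{0,Q}u$, where $\|u\|_2=O(1)$ and $u$ has spectrum in a ball of radius $O(1)$. Such a $u$ is $O(1)$-Lipschitz. Each point where $|u|>\eta/2$ therefore has a fixed positive amount of $\int u^2$ within distance $1/2$. A maximal $1$-separated set of such points has $O(1)$ elements, which proves the claim.

**Step 4 (the truth is retained).** Retain a candidate $(f,Q_f)$ if the following conditions hold for all $\tau=(x,Q,Q')$.

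1. $|Z_f(L_\tau)|\le\eta$.
2. $|Z_f(K^2_\tau)|\le\kappa_2+\eta$.
3. If $x$ is active, then $|Z_f(K^1_\tau)|\le\kappa_1+\eta$.
4. If $x$ is active and $Q=Q_f$, then $|Z_f(K^i_\tau)|\le\eta$ for $i=1,2$. If in addition $Q'$ is near $Q$, then $|Z_f(D_\tau)|\le\eta$.

We show that the true $f$, paired with a fixed admissible $Q_f$, is retained with probability tending to one. Condition 1 follows from Lemma 3 with $\varsigma=\eta_1$ and $H'=C_0H$.

For the others, fix $Q$ and let $x$ range over one $Q$-cell. The functions $K_\tau^i$ are $O(1)$-Lipschitz in $G_Q^{-1}x$, as elements of $L_2$. There are $O(1)$ near $Q'$, and by (10) all far $Q'$ give the same function up to $\eta_1/2$. So these $K^i_\tau$ split into $O(1)$ groups of diameter at most $\eta_1$. The same holds for the $D_\tau$ with near $Q'$, which have norm $O(1)$ and spectrum in $O(1)E_J^Q$.

It remains to count pairs consisting of a frame and a cell.

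- Condition 2 needs $O(r^{-h_2})$ pairs, since a domain is covered by $O(r^{-\nu})$ cells of each frame.
- Condition 3 needs $O(r^{-h_1})$ pairs. In part (c) this follows from Step 3 and Proposition 1. In parts (a) and (b), $O(1)$ cells per frame suffice.
- Condition 4 needs $O(1)$ pairs, by Step 3.

Apply Lemma 3 with $H'=H_2$, $H_1$ and $0$, using (5) and $\kappa_2\sqrt{H_1/H}\to\kappa_1$.

**Step 5 (retained functions are close).** Let $(f,Q)$ and $(g,Q')$ be retained. Put $w=f-g$ and $\tau=(x,Q,Q')$. For every $K$,

$$(K,f)=(K,g)+Z_g(K)-Z_f(K). \tag{12}$$

Write $w=(1-b)w+bf-bg$. Condition 1, (12) and (8) give

$$|w(x)|\le|bAf(x)|+|bA'g(x)|+3\eta\psi.$$

There are four cases, up to exchanging $f$ and $g$.

*The point is inactive for both.* Then $|w(x)|\le5\eta\psi$ by (11).

*It is active for $f$ only.* By (11) for $g$, we have $|bA'g(x)|\le\eta\psi$ and $|(K^2_\tau,g)|\le\eta$. Use condition 2 for $g$ and condition 4 for $f$ in (12). This gives $|(K^2_\tau,f)|\le\kappa_2+3\eta$. By (9), $|w(x)|\le(m_2+4\eta)\psi$.

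*It is active for both, and the frames are far.* Now $|(K_\tau^1,g)|\le\eta$ by (10). Condition 3 for $g$ and condition 4 for $f$ give $|(K^1_\tau,f)|\le\kappa_1+3\eta$. So $|bAf(x)|\le m_1\psi$, and symmetrically for $g$. Hence $|w(x)|\le(2m_1+3\eta)\psi$.

*It is active for both, and the frames are near.* Since $D_\tau=D_{\bar\tau}$, condition 4 gives $|(D_\tau,w)|\le2\eta$. By (8), $|w(x)|\le3\eta\psi$.

In all cases $|w(x)|\le(\max\{2m_1,m_2\}+5\eta)\psi$.

**Step 6 (the estimator).** Let $\widehat f(x)$ be the midpoint of the range of the retained values $g(x)$. If nothing is retained, output a candidate that minimizes $\Xi(g)=\max_\tau|Z_g(L_\tau)|$ to within $1$. Rounding the finitely many statistics $T(K)$ to multiples of $1/n$ makes this rule measurable and changes each $Z$ by $o(1)$.

When the truth is retained, the loss is at most $(\max\{m_1,m_2/2\}+3\eta)\psi$. On every outcome, the decomposition in Step 5 and (6) give

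$$\max_{S'}|f-g|\le\big(\Xi(f)+\Xi(g)+O(1)\big)\psi$$

for all candidates $g$. So the loss is always at most $(2\Xi(f)+O(1))\psi$, and $\Xi(f)$ has bounded second moment by Lemma 3. The event that the truth is not retained therefore contributes $o(\psi)$ to the risk. Letting $\eta\to0$ gives

$$\limsup R_n/\psi\le\max\{\dot\omega(\kappa_1),\dot\omega(\kappa_2)/2\}.\qquad\square$$

## E LOWER BOUND (THEOREM 2)

Fix $i\in\{1,2\}$ with $\kappa_i>0$, and fix $\eta\in(0,1/2)$. By density, there is a real Schwartz function $u$ with spectrum in an annulus and

$$\|u\|_\bullet\le1-\eta,\qquad\|u\|_2\le(1-\eta)\kappa_i,\qquad u(0)\ge(1-2\eta)\dot\omega(\kappa_i).$$

By (7), $f_{x,Q}=rU_{x,Q}u$ and its negative lie in $\mathcal K_Q$ for large $n$. If $S$ is a point, put $S_0=S$. Otherwise let $S_0\subset S$ be a ball on which $\gamma\le(1+\eta)\gamma_S$. For $x$ within $o(1)$ of $S_0$ and large $n$, (5) gives

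$$\frac n{2\sigma^2}\int f_{x,Q}^2\,\gamma\le(1-\eta)H_i. \tag{13}$$

Call $(x,Q)$ and $(x',Q')$ *close* if $\|G_{Q'}^{-1}G_Q\|\le H^{d+2}$ and the dilated cells $x+HG_QB$ and $x'+HG_{Q'}B$ meet. For a close pair,

$$Q^\top Q'\in\mathcal B_{H^C},\qquad x'+G_{Q'}B\subset x+H^CG_QB. \tag{14}$$

For any other pair, the dilated cells intersect in volume $O(H^{-2}r^\nu)$. Since $u$ decays rapidly, it follows that

$$n\int|f_{x,Q}f_{x',Q'}|=O(nr^2H^{-2})=o(1). \tag{15}$$

Write $\mathbb P_f$ for the law of the sample.

**Lemma 4 (a hidden bump).** *Let $\pi$ be a law of $(x,Q)$ with $x$ within $o(1)$ of $S_0$. Suppose that two independent draws from $\pi$ are close with probability at most $e^{-H_i+o(H)}$. Then, for either sign and uniformly in $f$, the total variation distance between $\int\mathbb P_{f\pm f_{x,Q}}\,d\pi$ and $\mathbb P_f$ tends to zero.*

*Proof.* Subtracting $f$ from the responses and changing signs reduces the claim to $f=0$ and the plus sign. Let $\ell=d\mathbb P_{f_{x,Q}}/d\mathbb P_0$, and let

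$$\tilde\ell=\ell\,\mathbf 1\{\log\ell\le(1-\eta/2)H_i\}.$$

Under $\mathbb P_{f_{x,Q}}$, the mean of $\log\ell$ is the left side of (13), and its variance is $O(H)$. As $H_i\asymp H$, Chebyshev's inequality gives $\mathbb E_0\tilde\ell\to1$ uniformly.

For a close pair, $\mathbb E_0\tilde\ell\tilde\ell'\le e^{(1-\eta/2)H_i}$. For any other pair, (15) gives

$$\mathbb E_0\ell\ell'=\Big(\int e^{f_{x,Q}f_{x',Q'}/\sigma^2}\gamma\Big)^n\le1+o(1).$$

Thus $\int\tilde\ell\,d\pi$ has mean $1-o(1)$ and second moment at most $1+o(1)$. Hence it tends to $1$ in $L_1(\mathbb P_0)$, and so does $\int\ell\,d\pi$. □

Write $\|\cdot\|_S$ for the supremum norm on $S$.

**One bump ($i=2$).** Take $x$ uniform on $S_0$ and $Q$ Haar distributed, with $Q=I$ in part (b). By (14) and Lemma 1, two draws are close with probability $O(H^Cr^{h_2})$. So Lemma 4 applies, by (5).

Let $V=\min\{\|\widehat f\|_S,\psi u(0)\}$. The loss is at least $V$ when $f=0$, and at least $\psi u(0)-V$ when $f=f_{x,Q}$. The means of $V$ under $\mathbb P_0$ and under the mixture differ by $o(\psi)$. Hence $2R_n\ge\psi u(0)-o(\psi)$, and $\liminf R_n/\psi\ge\dot\omega(\kappa_2)/2$.

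**Two crossing bumps ($i=1$).** Consider part (c). Choose $\epsilon\in(0,1)$ such that $u\ge(1-\eta)u(0)$ on $\epsilon B$. Independently, draw $y$ uniformly from $S_0$, draw $Q,Q'$ from Haar measure, and draw $z,z'$ uniformly from $\epsilon B$. Put

$$x=y+G_Qz,\qquad x'=y+G_{Q'}z',\qquad f^+=f_{x,Q},\qquad f^-=-f_{x',Q'}.$$

Generate the sample from $f^++f^-$. This function need not belong to $\mathcal F_{\boldsymbol\beta}$; it serves only to couple two priors that are supported there. Evaluating at $y$ shows that every estimator satisfies

$$\|\widehat f-f^+\|_S+\|\widehat f-f^-\|_S\ge2v,\qquad v=(1-\eta)\psi u(0). \tag{16}$$

Condition on $(x,Q)$. With probability $1-o(1)$ the set $x+\epsilon G_QB$ lies in $S_0$, and then $y$ is conditionally uniform on it. Condition also on $|\mathrm m(Q'^\top Q)|\ge1/H$. This event has probability $1-o(1)$, so the law of the sample changes by $o(1)$ in total variation.

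Take two independent draws $(y_l,x'_l,Q'_l)$, $l=1,2$, from the resulting conditional law. By (14), closeness of $(x'_1,Q'_1)$ and $(x'_2,Q'_2)$ requires

$$Q_1'^\top Q_2'\in\mathcal B_{H^C}\qquad\text{and}\qquad y_2\in y_1+H^CG_{Q'_1}B.$$

Given the first draw, these two events are independent. The first has probability $O(H^Cr^{\mathfrak A})$ by Lemma 1. The second has probability $O(H^Cr^{\mathfrak D})$ by Proposition 1. Their product is at most $e^{-H_1+o(H)}$.

By Lemma 4, the conditional law of the sample given $(x,Q)$ is therefore within $o(1)$ of $\mathbb P_{f^+}$. Consequently

$$\mathbb E\min\{\|\widehat f-f^+\|_S,\,2v\}\le\sup_{f\in\mathcal F_{\boldsymbol\beta}}\mathbb E_f\|\widehat f-f\|_S+o(\psi).$$

By symmetry the same holds for $f^-$. Inequality (16) remains true when both losses are truncated at $2v$. So $R_n\ge v-o(\psi)$, and $\liminf R_n/\psi\ge\dot\omega(\kappa_1)$.

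In part (a), take $x=x'=y$ equal to the given point. The same argument applies, using only the bound $O(H^Cr^{\mathfrak A})$. In part (b), $\kappa_1=0$ and there is nothing to prove. □

## F BOUNDED ENTROPY AND COROLLARY 1

**The rates in Theorem 2(a).** By Theorem 1, $\mathsf E_{\boldsymbol\beta}(n^{-1/2};1)=\frac12\mathfrak A\log n+O(1)$. Along subsequences on which this diverges, the rate follows from the exact statement and Lemma 2(i).

Suppose instead that it is bounded, or that the frame is known. Take $r=2^{-J}\asymp n^{-1/2}$. Then $\mathcal N$ has $O(1)$ elements, and each $Z_f(L_\tau)$ has bounded second moment. The near-minimizer of $\Xi$ in Step 6 thus has risk $O(\psi)$. Conversely, the functions in the definition of $\omega(n^{-1/2})$, translated to $S$, have bounded Kullback–Leibler divergence from $f=0$. The two-point bound gives $R_n\gtrsim\omega(n^{-1/2})\asymp\psi$. □

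**Proof of Corollary 1.** The set $\{\langle\xi\rangle_I\le t\}$ has volume $|B|t^\nu$. For $\|u\|_\bullet\le1$, $\|u\|_2\le\kappa$ and $t>0$, Cauchy–Schwarz gives

$$u(0)^2\le\frac{1+t^2\kappa^2}{(2\pi)^d}\int\frac{d\xi}{t^2+\langle\xi\rangle_I^2}=(1+t^2\kappa^2)\,\frac{|B|}{(2\pi)^d}\,\frac{\pi\theta}{\sin\pi\theta}\,t^{2\theta-2}.$$

Take $t^2\kappa^2=(1-\theta)/\theta$. Then a multiple of $\widehat u=(t^2+\langle\xi\rangle_I^2)^{-1}$ meets both constraints with equality and attains the bound. Its truncations to annuli approach the bound. So $\dot\omega(\kappa)=c_{\boldsymbol\beta}\kappa^{1-\theta}$, and Lemma 2(i) gives the asymptotics of $\omega$.

It follows that $\omega(\delta_n(h))$ is asymptotically proportional to $(h\log n/n)^{(2-\nu)/4}$. Doubling it amounts to multiplying $h$ by $16^{1/(2-\nu)}$. Theorem 2(c) therefore reads $R_n(\mathcal F_{\boldsymbol\beta},S)\sim\frac12\omega(\delta_n(\chi\nu))$. Since $\delta_{\lceil\chi n\rceil}(\chi\nu)\sim\delta_n(\nu)$, Theorem 2(b) completes the proof. □
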